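\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]

\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\Mon}{\mathfrak{M}}
\newcommand{\Num}{\mathcal{N}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\rk}{rk}

\title{\textbf{Uniform asymptotics for the number of\\ equivalence classes of linear codes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

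\begin{abstract}
We count the $q$-ary linear codes of length $n$ and dimension $k$ up to permutation, monomial and semilinear equivalence. For each notion we prove a single asymptotic formula for all $n\geq5$, all $2\leq k\leq n/2$ and all prime powers $q$. Its relative error tends to zero as soon as either $n$ or $q$ grows. The other dimensions are elementary or follow by duality. For $4\leq k\leq n/2$ and $n\to\infty$ we also find the second-order term, again uniformly in $k$ and $q$. As an application, we determine exactly when the estimates of Di Giusto and Ravagnani hold. These were proved for fixed $q$ and $k$ in a window of width $O(\sqrt n)$ around $n/2$. For fixed $q$ they turn out to be valid if and only if $\min\{k,n-k\}-2\log_qn\to+\infty$.
\end{abstract}

\section{Introduction}

Linear codes are classified up to permutation, monomial or semilinear equivalence. The sizes of these classifications for length $n$ and dimension $k$ over $\F_q$ are denoted by $\Num^\Sym_{k,n}$, $\Num^\Mon_{k,n}$ and $\Num^\Gamma_{k,n}$. For small parameters they can be computed with cycle indices~\cite{slepian,FK}, but the resulting expressions do not show how they grow.

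Let $q=p^h$ with $p$ prime, and let $K_q=\prod_{j\geq1}(1-q^{-j})$. Di Giusto and Ravagnani~\cite[Theorem 4.1]{DGR} proved that, for fixed $q$ and $n\to\infty$, the three numbers are asymptotic to
\begin{equation}\label{eq:DGR}
\frac{q^{k(n-k)}}{K_q\,n!},\qquad
\frac{q^{k(n-k)}}{K_q\,n!\,(q-1)^{n-1}},\qquad
\frac{q^{k(n-k)}}{K_q\,h\,n!\,(q-1)^{n-1}},
\end{equation}
under a condition that forces $|k-n/2|=O(\sqrt n)$.

In this paper we remove both the condition on the dimension and the assumption that the field is fixed. By duality it suffices to treat $k\leq n/2$, and the case $k\leq1$ is elementary. Theorem~\ref{thm:main} shows that, for $n\geq5$ and $2\leq k\leq n/2$,
\begin{equation}\label{eq:intro}
\Num^\Sym_{k,n}\sim\frac{\binom{n+q^k-1}{n}}{|\mathrm{GL}_k(q)|},\qquad
\Num^\Mon_{k,n}\sim\frac{\binom{n+(q^k-1)/(q-1)}{n}}{|\mathrm{PGL}_k(q)|},\qquad
\Num^\Gamma_{k,n}\sim\frac{\binom{n+(q^k-1)/(q-1)}{n}}{|\mathrm{P\Gamma L}_k(q)|}
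\end{equation}
whenever $n+q\to\infty$, with no further relation between the parameters. The relative error is $O(\min\{M,q^n\}^{-c})$, where $M$ is the numerator and $c>0$ is an absolute constant. For $k\geq4$ and $n\to\infty$, Theorem~\ref{thm:second} gives an asymptotic formula for the error itself, which shows that this bound is optimal up to the value of $c$. We deduce that, for fixed $q$, the estimates~\eqref{eq:DGR} hold exactly when $k-2\log_qn\to+\infty$, and we compute the missing factor below this threshold.

We now describe the earlier work. The total number of inequivalent codes of length $n$ was determined asymptotically by Wild~\cite{wild00,wild05} and Hou~\cite{hou05,hou07,hou09}, and~\cite{wild05} also contains a second-order estimate in the binary case. For prescribed dimension, the results closest to ours, besides~\cite{DGR}, are of two kinds.

The first kind concerns automorphisms of random codes. Lefmann, Phelps and R\"odl~\cite{LPR} for $q=2$, and recently Li, Wang and Zhou~\cite{LWZ} for every fixed $q$, showed that almost all codes have only scalar monomial automorphisms when $\min\{k,n-k\}\geq(2+\varepsilon)\log_qn$. As explained in~\cite[Section 4]{wild05}, such a statement does not by itself count the classes, because the exceptional codes may lie in very small classes.

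The second kind concerns group actions on multisets. Sadov~\cite{sadov} gave general bounds for the number of orbits in terms of the minimal degree of the group. His Theorem~5.1 treats affine and linear groups for fixed $q$, when $k\to\infty$ and $n/k^2$ exceeds a constant depending on $q$. In substance, this is the first estimate in~\eqref{eq:intro} in that range. The contributions of the present paper are the full range of dimensions, the uniformity in $q$, and the second-order term.

\paragraph*{Outline.}
Section~\ref{sec:prelim} translates the problem into counting orbits of multisets. Section~\ref{sec:fixed} estimates the number of multisets fixed by one group element and introduces the involutions responsible for the second-order term. Section~\ref{sec:ranges} counts the classes in three ranges of parameters. Section~\ref{sec:asymptotics} combines these into the main theorems and compares the outcome with~\eqref{eq:DGR}.

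\section{Preliminaries and problem statement}\label{sec:prelim}

Unless stated otherwise, asymptotic statements refer to an arbitrary sequence of parameters with $n\to\infty$, along which both $q$ and $k$ may vary. They are therefore uniform in $q$ and $k$, and in proving them we may pass to subsequences. We put $K_q(k)=\prod_{j=1}^k(1-q^{-j})$ and recall that $K_q>1/4$ and
\begin{equation}\label{eq:qbinom}
\binom nk_q=\frac{q^{k(n-k)}}{K_q(k)}\prod_{i=0}^{k-1}(1-q^{i-n})\leq4q^{k(n-k)}.
\end{equation}
We write $B(x,y)=\binom{x+y}{y}$ for the number of multisets of size at most $x$ on a set with $y$ elements, with $B(x,y)=0$ for $x<0$.

A \textbf{code} is a subspace of $\F_q^n$. The three notions of equivalence can be handled together as follows, where $e_1,\dots,e_n$ is the standard basis.

\begin{definition}
Let $(U,A)$ be one of $(\{1\},\{1\})$, $(\F_q^*,\{1\})$ and $(\F_q^*,\mathrm{Aut}(\F_q))$. Let $W$ be the group of maps
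\begin{equation}\label{eq:w}
w:\ \sum_i c_ie_i\longmapsto\sum_i\sigma(c_i)\lambda_ie_{\pi(i)},
\end{equation}
where $\sigma\in A$, $\lambda_i\in U$ and $\pi$ permutes the coordinates. In the three cases $W$ is the \textbf{permutation} group $\Sym$, the \textbf{monomial} group $\Mon$ and the \textbf{semilinear} group $\Gamma$. The number of $W$-orbits on codes of dimension $k$ is $\Num=\Num^W_{k,n}$.
\end{definition}

Taking duals gives $\Num^W_{k,n}=\Num^W_{n-k,n}$. From now on $2\leq k\leq n/2$; for $k=1$ see Remark~\ref{rem:excluded}.

\begin{notation}
Put $u=|U|$, $a=|A|$ and $V=\F_q^k$. A \textbf{point} is an orbit of $U$ on $V\setminus\{0\}$. A subspace of dimension $d$ contains $\nu_d=(q^d-1)/u$ points, and we set $\nu=\nu_k$, so that $q^{k-1}\leq\nu\leq q^k$. In the three cases we let $G$ be $\mathrm{GL}_k(q)$, $\mathrm{PGL}_k(q)$ and $\mathrm{P\Gamma L}_k(q)$, acting on the points. Finally,
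\[
M=B(n,\nu),\qquad \Lambda=\min\{M,q^n\},\qquad
\Pi=\prod_{i=1}^n\Bigl(1+\frac{ui-1}{q^k}\Bigr),\qquad
D=\sum_{i=1}^n(ui-1).
\]
\end{notation}

Note that $\Lambda\geq\max\{n,q\}$ and $D=u\binom n2+(u-1)n$. The scalars in $U$ fix every code, and $|W/U|=a\,n!\,u^{n-1}$. Since $|G|=aK_q(k)q^{k^2}/u\leq q^{k^2}$, we have
\begin{equation}\label{eq:MG}
\frac{M}{|G|}=\frac{q^{k(n-k)}}{K_q(k)\,a\,n!\,u^{n-1}}\;\Pi .
\end{equation}

In the sequel, a \textbf{multiset} is a multiset of at most $n$ points; there are $M$ of them. The nonzero columns of a generator matrix form a multiset that spans $V$. This multiset determines the matrix up to permuting the columns and scaling them by elements of $U$, while changes of basis and field automorphisms act on it through $G$. This gives the classical bijection between equivalence classes of codes and $G$-orbits of spanning multisets~\cite{slepian,FK}. If $F^*(g)$ is the number of spanning multisets fixed by $g$, the Burnside Lemma yields
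\begin{equation}\label{eq:burnside}
|G|\,\Num=\sum_{g\in G}F^*(g).
\end{equation}

\paragraph{Problem statement.}
We want to show that $\Num$ is close to $M/|G|$, and to determine the size of the difference $|G|\Num-M$, uniformly in the parameters.

\section{Multisets fixed by a group element}\label{sec:fixed}

For a permutation $\pi$ of some set of points, let $F(\pi)$ be the number of $\pi$-invariant multisets supported on that set. We first bound $F(\pi)$ in terms of the number of fixed points. We then study the elements that will dominate the error in~\eqref{eq:burnside}.

\subsection{General estimates}

If $g\in G$ is linear, let $s(g)$ be the minimum of $\rk(T-\Id)$ over the matrices $T$ representing $g$. A matrix of rank $s$ is the product of a $k\times s$ and an $s\times k$ matrix, so at most $q^{2ks}$ elements have $s(g)=s$. The next lemma collects standard facts on collineations.

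\begin{lemma}\label{lem:points}
Let $g\in G\setminus\{1\}$ fix exactly $\phi\nu$ points.
\begin{enumerate}
\item If $g$ is linear and $s=s(g)$, then $\phi\leq q^{-s}+q^{s-k}$ and $\phi\leq2q^{-\min\{s,k/2\}}$.
\item If $g$ is not linear, then $\phi\nu\leq\sum_{i=0}^{k-1}q^{i/2}$. Hence $\phi\leq\frac{\sqrt q+1}{q^{k/2}+1}\leq2q^{-(k-1)/2}$.
\item In all cases $\phi\leq\min\{2/3,\,2q^{-1/2}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $T$ represent $g$. If $T$ is linear, the fixed points are those in the eigenspaces with eigenvalue in $U$. The largest of these has dimension $k-s$, and the others have total dimension at most $s$. So $\phi\nu\leq\nu_{k-s}+\nu_s$, which gives the first bound, and also the second if $s\leq k/2$. If $s>k/2$, all the dimensions are at most $k/2$. As $(q^d-1)/d$ increases with $d$, we get $\phi\leq2(q^{k/2}-1)/(q^k-1)\leq2q^{-k/2}$.

Now let $T$ be $\sigma$-semilinear, where $\sigma\neq1$ has fixed field $\F_{q_0}$, so that $q_0\leq\sqrt q$. Let $\lambda$ run over coset representatives of the subgroup $\{\sigma(\alpha)/\alpha\}$ of $\F_q^*$. Every fixed point has a representative in one of the $\F_{q_0}$-spaces $V_\lambda=\{v:Tv=\lambda v\}$.

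We claim that $\F_{q_0}$-bases of the $V_\lambda$ are jointly independent over $\F_q$. Otherwise take a shortest relation $\sum_j\alpha_jv_j=0$ among them, with $\alpha_1=1$ and $v_j\in V_{\lambda_j}$. Applying $T$ and using minimality gives $\sigma(\alpha_j)\lambda_j=\alpha_j\lambda_1$ for all $j$. Hence $\lambda_j=\lambda_1$ and $\alpha_j\in\F_{q_0}$, a contradiction. Thus $\sum_\lambda\dim V_\lambda\leq k$, and there are at most $(q_0^k-1)/(q_0-1)$ fixed points. This proves the second part.

For $q\geq3$ the third part follows from the first two. For $q=2$ the fixed points lie in a hyperplane, so $\phi\leq1/2$.
\end{proof}

As in~\cite[Theorem 2.1]{sadov}, we bound $F(\pi)$ by evaluating its generating function. Here the evaluation point is adapted to the number of fixed points.

\begin{lemma}\label{lem:gf}
Let $\pi$ permute a set of points and fix at most $\delta\nu$ of them, where $\delta>0$ and $t:=n/(\delta\nu)\leq1/2$. Then
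\[
F(\pi)\leq3\sqrt n\,\delta^n\,e^{\nu t^2}M.
\]
If $E$ consists of all but $b$ of the fixed points, then the number of invariant multisets not supported on $E$ is at most $bt+\nu t^2$ times this bound.
\end{lemma}
\begin{proof}
We have $F(\pi)\leq t^{-n}\Phi$, where $\Phi=\prod(1-t^\ell)^{-1}$ has one factor for each cycle of $\pi$ and $\ell$ is the length of the cycle. Since $-\ln(1-t)\leq t+t^2$ and $-\ln(1-t^\ell)\leq\ell t^2$ for $\ell\geq2$, we get $\ln\Phi\leq n+\nu t^2$. The first claim follows from $M\geq\nu^n/n!$ and $n!\leq3\sqrt n(n/e)^n$.

For the second claim, let $\Phi'$ be the product over the cycles outside $E$. The number in question is at most $t^{-n}\Phi\,(1-1/\Phi')$, and $1-1/\Phi'\leq\ln\Phi'\leq bt+\nu t^2$.
\end{proof}

\begin{lemma}\label{lem:power}
Let $\pi$ permute a set of points and fix at most $\min\{2/3,2q^{-1/2}\}\,\nu$ of them. Then $F(\pi)\leq M\Lambda^{-1/62}$.
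\end{lemma}
\begin{proof}
The number $\kappa$ of cycles of $\pi$ is at most $5\nu/6$, so
\begin{equation}\label{eq:cycles}
\frac{F(\pi)}M\leq\frac{B(n,\kappa)}{B(n,\nu)}=\prod_{i=\kappa+1}^{\nu}\frac i{n+i}\leq\Bigl(1+\frac n\nu\Bigr)^{-\nu/6}.
\end{equation}
If $\nu\leq n$, then $M\leq(e(1+n/\nu))^\nu\leq(1+n/\nu)^{3\nu}$, and hence $F(\pi)/M\leq M^{-1/18}$.

Let $\nu>n$. Then~\eqref{eq:cycles} gives $F(\pi)/M\leq2^{-n/6}$. Put $\mu=\min\{q,\nu/n\}$. From $M\leq(2e\nu/n)^n$ we get $\Lambda\leq(6\mu)^n$. Lemma~\ref{lem:gf} applies with $\delta=2\mu^{-1/2}$, for which $t\leq\frac12\sqrt{n/\nu}$. It gives
\[
F(\pi)/M\leq8^n\mu^{-n/2}\leq2^{5n}\Lambda^{-1/2}.
\]
Multiplying this by the $30$th power of the previous bound, we obtain $(F(\pi)/M)^{31}\leq\Lambda^{-1/2}$.
\end{proof}

\subsection{Central involutions}\label{sec:central}

In this subsection $k\geq4$. We call $g\in G$ \textbf{central} if it is linear and $s(g)=1$. Such a $g$ has a unique representative $T$ with $\rk(T-\Id)=1$, and the hyperplane $\ker(T-\Id)$ is its \textbf{axis}. Either $T$ is one of the $\frac{q^k-1}{q-1}(q^{k-1}-1)$ transvections, which have order $p$, or $T$ is diagonalisable with one eigenvalue $\lambda\neq0,1$. Each such $\lambda$ occurs for $\frac{q^k-1}{q-1}q^{k-1}$ matrices.

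A central element of order $\ell$ fixes the points of its axis. It fixes one further point if $T$ has an eigenvalue $\lambda\in U\setminus\{1\}$. All remaining points lie in cycles of length $\ell$.

\begin{notation}\label{not:R}
Let $J$ be the number of central involutions. Let $f$ and $m$ be the numbers of fixed points and of $2$-cycles of each of them. Thus
\[
J=\frac{q^k-1}{q-1}\cdot\begin{cases}q^{k-1}&q\text{ odd},\\ q^{k-1}-1&q\text{ even},\end{cases}
\qquad
f=\begin{cases}\nu_{k-1}&u\text{ odd},\\ \nu_{k-1}+1&u\text{ even},\end{cases}
\qquad m=\frac{\nu-f}2 .
\]
We define
\[
z_j=\binom{m+j-1}{j}B(n-2j,f),\qquad Z=\sum_{j\geq0}z_j,\qquad R=J\sum_{j\geq1}z_j.
\]
\end{notation}

A central involution fixes $Z$ multisets, and $R/J$ of these contain a point that it moves. The following inequalities follow directly from the definitions:
\begin{equation}\label{eq:sizes}
\nu\geq q^3,\quad \Bigl|f-\frac\nu q\Bigr|\leq1,\quad \frac{\nu^{2/3}}2\leq f\leq q^{k-1}-1,\quad \frac\nu4\leq m\leq\frac\nu2,\quad q^{2k-2}\leq J\leq q^{2k}.
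\end{equation}
There are at most $2qJ$ central elements, and at most $2\ell J$ of order $\ell$. For $1\leq j\leq n/2$ and $x=n-2j$ we have
\begin{equation}\label{eq:ratio}
\frac{z_j}{z_{j-1}}=\frac{m+j-1}{j}\cdot\frac{(x+1)(x+2)}{(f+x+1)(f+x+2)}\leq\frac{m(x+2)^2}{f^2}.
\end{equation}

\begin{lemma}\label{lem:R}
We have $R\geq Z\geq M/\Lambda$. If $n^2q^2/\nu\to0$, then $R/M\sim u\binom n2q^{k-n}$.
\end{lemma}
\begin{proof}
By~\eqref{eq:ratio} and~\eqref{eq:sizes}, $z_0/z_1\leq(f+1)^2/m\leq J/2$. Hence $Z=z_0+R/J\leq R/2+R/J\leq R$. Moreover $z_0\geq1$ and $z_0/M=\prod_{i=1}^n\frac{f+i}{\nu+i}\geq q^{-n}$, so $Z\geq M/\Lambda$.

If $n^2q^2/\nu\to0$, the ratios in~\eqref{eq:ratio} tend to $0$ uniformly in $j$, so $R\sim Jz_1=Jm\,B(n-2,f)$. The claim now follows from
\[
J\sim\frac{q^{2k-1}}{q-1},\quad m\sim\frac{\nu(q-1)}{2q},\quad B(n-2,f)\sim\frac{(\nu/q)^{n-2}}{(n-2)!},\quad M\sim\frac{\nu^n}{n!},\quad\nu\sim\frac{q^k}u. \qedhere
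\]
\end{proof}

When $\nu$ is not large compared with $n$, Lemma~\ref{lem:gf} is too coarse to compare other elements with a central involution, and we compare them directly. Let $Z(f',m')$ be the value of $F$ for a permutation with $f'$ fixed points, $m'$ cycles of length $2$ and no other cycles. Equivalently, it is the number of solutions in nonnegative integers of
\[
x_1+\dots+x_{f'}+2(y_1+\dots+y_{m'})\leq n.
\]
Thus $Z=Z(f,m)$. Any permutation $\pi$ with at most $f'$ fixed points and at most $m'$ longer cycles has $F(\pi)\leq Z(f',m')$. Moreover,
\begin{equation}\label{eq:convert}
Z(f',m'+1)\leq Z(f'+1,m')\leq2Z(f',m'+1),
\end{equation}
where the second inequality comes from writing one variable $x_i$ as $2y$ or $2y+1$.

\begin{lemma}\label{lem:compare}
Let $f^-=\lfloor7f/8\rfloor$ and $m^-=\lfloor7m/8\rfloor$.
\begin{enumerate}
\item If $\ln\nu\leq n^{1/3}$, then $q^{k^2}Z(f^-,m)=o(Z)$.
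\item If $n\geq\varepsilon f$ for a fixed $\varepsilon>0$, then $q^{k^2}Z(f,m^-)=o(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:sizes}, the hypothesis of the second part implies that of the first for large $n$. If $\nu$ is bounded, we may assume that $q,k,f,m$ are constant. Both claims then hold because $Z(f',m')$ has order of magnitude $n^{f'+m'}$.

So assume $\nu\to\infty$, and put $y=\lceil(\ln\nu)^{5/2}\rceil$. Then $y=o(n)$, $y=\nu^{o(1)}$ and $q^{k^2}=e^{O(\ln^2\nu)}=e^{o(y)}$. It suffices to bound $Z(f^-,m)$ and $Z(f,m^-)$ by $(2^{1-y}+0.9^y)Z$. We expand both as sums over $j$, like $Z$; each term is at most the corresponding $z_j$.

For the first part, \eqref{eq:sizes} and~\eqref{eq:ratio} give $z_j/z_{j-1}\leq\nu^{-1/3+o(1)}\leq1/2$ whenever $0\leq n-2j\leq3y$. Hence the $z_j$ with $n-2j\leq y$ sum to at most $2^{1-y}Z$. For $x=n-2j>y$, replacing $f$ by $f^-$ multiplies $z_j$ by $\prod_{i=1}^x\frac{f^-+i}{f+i}$. This is at most $0.9^y$ because $y=o(f)$.

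For the second part, let $1\leq j\leq2y$. Then $n-2j\geq n/2$, and~\eqref{eq:ratio} gives $z_j/z_{j-1}\geq\frac m{2y}\bigl(\frac\varepsilon{2+\varepsilon}\bigr)^2\geq2$. Hence the $z_j$ with $j\leq y$ sum to at most $2^{1-y}Z$. For $j>y$, replacing $m$ by $m^-$ multiplies $z_j$ by $\prod_{i=0}^{j-1}\frac{m^-+i}{m+i}\leq0.9^y$.
\end{proof}

\section{Equivalence classes in three ranges of parameters}\label{sec:ranges}

For rates up to $3/8$ we evaluate the sum~\eqref{eq:burnside} over $G$. For rates closer to $1/2$ we apply the Burnside Lemma to $W$ instead. The last subsection deals with fixed length and growing field size.

\subsection{Codes of low rate}

\begin{proposition}\label{prop:low}
If $4\leq k\leq3n/8$, then $|G|\Num=M+(1+o(1))R$.
\end{proposition}
\begin{proof}
Let $\X$ be the family consisting of the non-central elements of $G\setminus\{1\}$, together with the \emph{restrictions} of each central involution to each of its invariant hyperplanes other than the axis. There are at most $q^kJ\leq q^{3k}$ restrictions, so $|\X|\leq2q^{k^2}$. A restriction has at most $\nu_{k-2}+1$ fixed points.

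Suppose that a multiset is fixed by a central involution $T$, contains a moved point, and does not span $V$. Its span contains the image of $T-\Id$ and is not contained in the axis. So every hyperplane containing the multiset is invariant and differs from the axis. Therefore~\eqref{eq:burnside} gives
\[
\bigl||G|\Num-M-R\bigr|\leq E_1+E_2+E_3+E_4,
\]
where
\begin{itemize}
\item $E_1$ is the number of non-spanning multisets;
\item $E_2$ counts pairs of a central element and a spanning multiset supported on its fixed points;
\item $E_3$ counts pairs of a central element of order at least $3$ and an invariant multiset containing a moved point;
\item $E_4$ is the sum of $F^*(g)$ over the non-central $g\neq1$, plus the sum of $F(\pi)$ over the restrictions $\pi$.
\end{itemize}

\medskip\noindent\emph{Step 1: $E_1+E_2+E_3=o(R)$.}
Central elements of order at least $3$ exist only if $q\geq3$, in which case $m\geq7$. Such an element has at most $f+1$ fixed points and $m'\leq(2m+1)/3$ longer cycles, so $m'+1\leq m^-$. Passing to a subsequence, either $n\geq\varepsilon f$ for a fixed $\varepsilon>0$, or $n=o(f)$.

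Suppose $n\geq\varepsilon f$. By~\eqref{eq:convert}, a central element of order at least $3$ fixes at most $2Z(f,m^-)$ multisets. A hyperplane, or the set of fixed points of a central involution, supports at most $z_0\leq Z(f,m^-)$ multisets. So $E_1+E_2+E_3\leq3q^{k^2}Z(f,m^-)$, which is $o(R)$ by Lemmas~\ref{lem:compare} and~\ref{lem:R}.

Suppose $n=o(f)$. By~\eqref{eq:sizes} and~\eqref{eq:ratio},
\[
E_1\leq\frac{q^k-1}{q-1}z_0\leq\frac{Jz_0}f=O\Bigl(\frac f{mn^2}\Bigr)Jz_1=O(R/n^2).
\]
A multiset counted in $E_2$ contains the unique fixed point outside the axis. Hence
\[
E_2\leq2qJ\,B(n-1,f+1)=\frac{2q(n+f)(n+f-1)}{m(n-1)(f+1)}Jz_1=O(R/n).
\]
Finally, $B(x-1,f+1)\leq\frac nfB(x,f)\leq\frac nfB(x,f+1)$ for $x\leq n$. So for $\ell\geq3$ and $j\geq1$ we have $B(n-\ell j,f+1)\leq(n/f)^{\ell-2}B(n-2j,f)$, and
\[
E_3\leq\sum_{\ell\geq3}2\ell J\sum_{j\geq1}\binom{m+j-1}jB(n-\ell j,f+1)\leq R\sum_{\ell\geq3}2\ell\Bigl(\frac nf\Bigr)^{\ell-2}=o(R).
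\]

\medskip\noindent\emph{Step 2: $E_4=o(R)$ if $\ln\nu\leq n^{1/3}$.}
We claim that every $\pi\in\X$ has $f'\leq3f/4$ fixed points. Note that $\nu_{k-2}\leq f/q$ and $f\geq7$. For a restriction, $f'\leq f/2+1\leq3f/4$. For a linear element, the eigenspaces with eigenvalue in $U$ have dimension at most $k-2$. This gives $f'\leq\nu_{k-2}\leq f/2$ if $q=2$, and $f'\leq\frac k{k-2}\nu_{k-2}\leq2f/3$ if $q\geq3$. For a non-linear element we have $q\geq4$ and use Lemma~\ref{lem:points}. If $k=4$, then $f'\leq(1+\sqrt q)(1+q)\leq\frac34q(1+q)\leq3f/4$. If $k\geq5$, then $f'\leq2q^{(k-1)/2}\leq q^{k-2}/2\leq f/2$. This proves the claim.

Now $\pi$ has at most $m+(f-f')/2$ longer cycles, and $f'+(f-f')/2\leq7f/8$. Trading the cycles in excess of $m$ for fixed points by~\eqref{eq:convert}, we get $F(\pi)\leq Z(f^-,m)$. Thus $E_4\leq2q^{k^2}Z(f^-,m)=o(R)$ by Lemmas~\ref{lem:compare} and~\ref{lem:R}.

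\medskip\noindent\emph{Step 3: $E_4=o(R)$ if $\ln\nu>n^{1/3}$.}
Here $n^2q^2/\nu\leq n^2\nu^{-1/3}\to0$, so by Lemma~\ref{lem:R} it suffices to prove $E_4/M=o(q^{k-n})$. If $\pi$ has at most $\delta\nu$ fixed points and $\delta\geq n/\sqrt\nu$, then Lemma~\ref{lem:gf} gives
\begin{equation}\label{eq:sparse}
F(\pi)/M\leq9\sqrt n\,\delta^n.
\end{equation}

Assume first that $k\leq n^{1/4}$. Then $\ln q\geq(\ln\nu)/k>n^{1/12}$, so $n=q^{o(1)}$. By Lemma~\ref{lem:points} and the bound for restrictions, \eqref{eq:sparse} applies to every member of $\X$ with $\delta=nq^{-3/2}$. Hence $E_4/M\leq18\sqrt n\,q^{k^2}\delta^n=q^{-(3/2-o(1))n}$, which is enough.

Assume now that $k>n^{1/4}$. For $2\leq s\leq2k/5$ put $\delta_s=q^{-s}+q^{s-k}$. For large $n$ we have $\delta_s\geq q^{-2k/5}\geq n/\sqrt\nu$ and $\delta_s^n\leq q^{-sn}(1+2^{-k/5})^n\leq2q^{-sn}$. We split $E_4/M$ into four parts, using Lemma~\ref{lem:points} and $k\leq3n/8$.
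\begin{enumerate}
\item Linear elements with $3\leq s(g)\leq2k/5$. By~\eqref{eq:sparse} with $\delta=\delta_s$, they contribute $O\bigl(\sqrt n\sum_{s\geq3}q^{s(2k-n)}\bigr)=O(\sqrt n\,q^{6k-3n})$, and $6k-3n\leq(k-n)-n/8$.
\item Linear elements with $s(g)=2$. A spanning multiset is not supported on the largest eigenspace. We apply the second part of Lemma~\ref{lem:gf} with $\delta=\delta_2$, $b\leq q^2$ and $t\leq nq^2/\nu$, so that $bt+\nu t^2\leq2n^2q^{5-k}$. The contribution is $O(n^{5/2}q^{3k-2n+5})$, and $3k-2n\leq(k-n)-n/4$.
\item Restrictions. By~\eqref{eq:sparse} with $\delta=\delta_2$, they contribute $O(\sqrt n\,q^{3k-2n})$.
\item Linear elements with $s(g)>2k/5$, and non-linear elements. By~\eqref{eq:sparse} with $\delta=2q^{-2k/5}$, they contribute at most $9\sqrt n\,2^nq^{k^2-2kn/5}\leq q^{-kn/40+O(n)}$.
\end{enumerate}
Each part is $o(q^{k-n})$, as required.
\end{proof}

\subsection{Codes of rate close to one half}

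For $w\in W$, let $\rho(w)$ be the proportion of $k$-dimensional codes fixed by $w$. Let $r(w)$ be the largest dimension of a subspace $Y\subseteq\F_q^n$ with $Y\cap wY=0$. Both depend only on the coset $Uw$. Fixed point ratios on Grassmannians have been studied in detail in group theory, for instance in~\cite{FM}. The bound we need has a short direct proof.

\begin{lemma}\label{lem:rho}
If $r\leq r(w)$ and $2r\leq k$, then $\rho(w)\leq32\,q^{-r(k-2r)}$.
\end{lemma}
\begin{proof}
Choose $Y$ of dimension $r$ with $Y\cap wY=0$, a complement $H$ of $wY$ containing $Y$, and a subspace $L\subseteq H\cap w^{-1}H$ of dimension $n-2r$. Put $d=n-k$, and let $\psi:\F_q^n\to\F_q^d$ be a uniformly random linear map. By~\eqref{eq:qbinom}, the probability that $\psi(L)$ has codimension $j$ is at most
\[
4q^{j(d-j)}q^{-j(n-2r)}=4q^{-j^2}q^{-j(k-2r)}.
\]

Condition on $\psi|_H$, and let $j$ be this codimension. The subspace $Y'=\{y\in Y:\psi(y)\in\psi(L)\}$ has dimension at least $r-j$. For $y\in Y'$ choose $z\in L$ with $y-z\in\ker\psi$. If $\ker\psi$ is $w$-invariant, then $\psi(wy)=\psi(wz)$, and the right-hand side is already known because $wz\in H$. So invariance prescribes $\psi$ on $wY'$. Since $\psi|_{wY}$ is uniform and independent of $\psi|_H$, the conditional probability of invariance is at most $q^{-d\max\{r-j,0\}}\leq q^{-(k-2r)(r-j)}$.

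Summing over $j$, we find that $\ker\psi$ is invariant with probability at most $8q^{-r(k-2r)}$. Finally, $\psi$ is surjective with probability at least $K_q>1/4$, and conditionally on this its kernel is a uniformly random code of dimension $k$.
\end{proof}

\begin{lemma}\label{lem:support}
Let $n\geq5$. If $3r\leq n-2$, then at most $(nq)^{3r}$ cosets in $W/U$ have $r(w)=r$. The nontrivial cosets with $r(w)\leq1$ are those containing a linear map $w$ with $\rk(w-\Id)=1$, and there are $D$ of them.
\end{lemma}
\begin{proof}
Write $w$ as in~\eqref{eq:w}. Call a pair $\{i,j\}$ \emph{good} if $\langle e_i,e_j\rangle$ has a basis of the form $y,wy$. A family of disjoint good pairs has at most $r(w)$ members. A pair is good if $j=\pi(i)\neq i$. If $\pi$ fixes $i$ and $j$, the pair is good when $\lambda_i\neq\lambda_j$ (take $y=e_i+e_j$), and also when $\lambda_i=\lambda_j$ and $\sigma\neq1$ (take $y=e_i+\alpha e_j$ with $\sigma(\alpha)\neq\alpha$).

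Choose $\lfloor\ell/2\rfloor\geq\ell/3$ disjoint good pairs in each cycle of length $\ell\geq2$, and a maximal family of disjoint good pairs among the fixed coordinates. All but at most $3r(w)$ coordinates are then fixed and unpaired. If $3r(w)\leq n-2$, there are at least two such coordinates. Maximality forces $\sigma=1$ and a common value of $\lambda_i$ on them. So the coset of $w$ contains a linear map fixing all but at most $3r(w)$ of the $e_i$. This gives the bound $\binom n{3r}(3r)!\,u^{3r}\leq(nq)^{3r}$.

Let $r(w)\leq1$. We may assume that $w$ is linear and fixes $e_i$ for $i\geq4$. If $(w-\Id)v_1$ and $(w-\Id)v_2$ were independent for some $v_1,v_2\in\langle e_1,e_2,e_3\rangle$, then $Y=\langle v_1+e_4,v_2+e_5\rangle$ would show that $r(w)\geq2$. Hence $\rk(w-\Id)\leq1$. Conversely, $r(w)\leq\rk(w-\Id)$ for every linear $w$. The elements with $\rk(w-\Id)=1$ are the $(u-1)n$ maps that rescale one basis vector, and the $u\binom n2$ maps that exchange $e_i$ with $\lambda e_j$. They lie in distinct cosets.
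\end{proof}

The computation for these $D$ elements in the next proof extends the one made for binary transpositions in~\cite[Section 3]{wild05}.

\begin{proposition}\label{prop:high}
If $3n/8<k\leq n/2$, then $|G|\Num=M+(1+o(1))R$.
\end{proposition}
\begin{proof}
By the Burnside Lemma for $W/U$, together with~\eqref{eq:qbinom} and~\eqref{eq:MG},
\begin{equation}\label{eq:Wside}
\frac{|G|\Num}M=\frac{1+O(q^{k-n})}{\Pi}\sum_{Uw\in W/U}\rho(w).
\end{equation}
Put $r_0=\lfloor n/100\rfloor$, so that $k-2r_0\geq0.355n$. By Lemmas~\ref{lem:rho} and~\ref{lem:support}, and since $|W/U|\leq(nq)^n$, the cosets with $r(w)\geq2$ contribute to the sum at most
\[
32\sum_{r=2}^{r_0}\bigl(n^3q^{3-0.355n}\bigr)^r+32(nq)^nq^{-0.355nr_0}=O(q^{-0.7n}).
\]

If $\rk(w-\Id)=1$, a code is fixed by $w$ exactly when it contains the image of $w-\Id$ or lies in its kernel. These events have probabilities $\frac{q^k-1}{q^n-1}$ and $\frac{q^{n-k}-1}{q^n-1}$, and their intersection has probability at most $q^{1-n}$. So $\rho(w)=q^{-k}+q^{k-n}+O(q^{1-n})$, and
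\[
\sum_{Uw\in W/U}\rho(w)=1+Dq^{-k}+Dq^{k-n}+O(q^{-0.7n}).
\]
On the other hand, $D\leq qn^2$ gives $\Pi=1+Dq^{-k}+O(D^2q^{-2k})=1+Dq^{-k}+O(q^{-0.7n})$. The terms $Dq^{-k}$ therefore cancel in~\eqref{eq:Wside}. As $q^{-0.7n}\leq q^{k-n}$ and $D\sim u\binom n2\to\infty$, we obtain
\[
\frac{|G|\Num}M=1+(1+o(1))\,u\binom n2q^{k-n}.
\]
By Lemma~\ref{lem:R}, this is the claim.
\end{proof}

\subsection{Codes of fixed length}

\begin{proposition}\label{prop:short}
Fix $n\geq5$ and $2\leq k\leq n/2$. Then $|G|\Num/M=1+O(q^{-1/3})$ as $q\to\infty$.
\end{proposition}
\begin{proof}
In this proof the implied constants depend on $n$. Put $N_0=\binom nk_q/|W/U|$. By~\eqref{eq:qbinom} and~\eqref{eq:MG}, $N_0=(1+O(1/q))M/|G|$.

Every class contains a code with a generator matrix $(\Id\mid X)$. We first show that matrices $X$ with a zero entry give $O(aN_0/q)$ classes. For $W=\Sym$ this follows by counting the matrices. Otherwise, view the nonzero entries of $X$ as the edges of a proper subgraph of the complete bipartite graph $K_{k,n-k}$. By scaling rows and columns we can make the entries on a spanning forest equal to $1$. Every edge of $K_{k,n-k}$ lies on a cycle, so at most $(k-1)(n-k-1)-1$ entries remain free. This suffices, because $aN_0$ has order of magnitude $q^{(k-1)(n-k-1)}$.

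If $X$ has no zero entry, the only diagonal matrices fixing the code are scalar. So its stabiliser in $W/U$ has order at most $a\,n!$. Let $\beta$ be the proportion of codes with nontrivial stabiliser in $W/U$. There are $(1-\beta)N_0$ classes with trivial stabiliser, and we conclude that
\[
\Num=N_0\bigl(1+O(a/q+a\beta)\bigr).
\]
Since $a\leq\log_2q$, it remains to prove $\beta=O(aq^{-1/2})$.

Take a uniformly random $k\times n$ matrix with columns $x_1,\dots,x_n$. With probability $1-O(1/q)$ they are in general position, meaning that any $k$ of them are independent. For a tuple $\mathbf j=(j_1,\dots,j_{k+2})$ of distinct indices, consider the cross-ratio
\[
\chi_{\mathbf j}=\frac{[1,3]\,[2,4]}{[1,4]\,[2,3]},\qquad\text{where }[i,i']=\det(x_{j_i},x_{j_{i'}},x_{j_5},\dots,x_{j_{k+2}}).
\]
If all columns except $x_{j_1}$ are given and in general position, an equation $\chi_{\mathbf j}=\gamma$ is a linear condition on $x_{j_1}$. It is nontrivial, since $[1,3][2,4]-\gamma[1,4][2,3]$ does not vanish at $x_{j_1}=x_{j_4}$. So it holds with probability at most $1/q$.

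Suppose that the columns are in general position and that a non-scalar $w$ as in~\eqref{eq:w} fixes the code. Then $(\sigma,\pi)\neq(1,1)$, and some $\sigma$-semilinear bijection of $V$ maps $\langle x_i\rangle$ to $\langle x_{\pi(i)}\rangle$ for all $i$. Hence $\chi_{\pi(\mathbf j)}=\sigma(\chi_{\mathbf j})$ for every $\mathbf j$. If $\pi=1$, then $\chi_{\mathbf j}$ lies in the fixed field of $\sigma$, which has probability at most $q^{-1/2}$. If $\pi\neq1$, we use $n\geq k+3$ to choose $\mathbf j$ not containing $\pi(j_1)$. Then $\sigma(\chi_{\mathbf j})$ does not depend on $x_{\pi(j_1)}$, so the equation holds with probability at most $1/q$. A union bound over the $a\,n!$ pairs $(\sigma,\pi)$ finishes the proof.
\end{proof}

\section{Asymptotics of $\Num_{k,n}$ and of $\Num_{k,n}/\Num_n$}\label{sec:asymptotics}

We can now state the two main results. Recall that $M=\binom{n+\nu}n$, where $\nu=q^k-1$ for $W=\Sym$ and $\nu=(q^k-1)/(q-1)$ for $W\in\{\Mon,\Gamma\}$, and that $G$ is $\mathrm{GL}_k(q)$, $\mathrm{PGL}_k(q)$ or $\mathrm{P\Gamma L}_k(q)$, respectively.

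\begin{theorem}\label{thm:second}
Let $W\in\{\Sym,\Mon,\Gamma\}$, and let $J,f,m$ be as in Notation~\ref{not:R}. As $n\to\infty$, uniformly over all prime powers $q$ and all $4\leq k\leq n/2$,
\[
\Num^W_{k,n}-\frac{M}{|G|}\ \sim\ \frac J{|G|}\sum_{j=1}^{\lfloor n/2\rfloor}\binom{m+j-1}j\binom{n-2j+f}f .
\]
If moreover $n^2q^2/\nu\to0$, then
\[
\Num^W_{k,n}=\frac M{|G|}\Bigl(1+(1+o(1))\,u\binom n2q^{k-n}\Bigr).
\]
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:low} and~\ref{prop:high} with Lemma~\ref{lem:R}.
\end{proof}

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ such that, for $W\in\{\Sym,\Mon,\Gamma\}$, every prime power $q$, every $n\geq5$ and every $2\leq k\leq n/2$,
\[
\Bigl|\Num^W_{k,n}-\frac M{|G|}\Bigr|\leq\frac{C}{\min\{M,q^n\}^{c}}\cdot\frac M{|G|}.
\]
In particular, the estimates~\eqref{eq:intro} hold in this range whenever $n+q\to\infty$.
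\end{theorem}
\begin{proof}
Let $\eta=\bigl||G|\Num/M-1\bigr|$. We first show that $\eta\leq\Lambda^{-1/63}$ once $n$ exceeds an absolute constant $n_0$. If $k>\sqrt n$, then $n^2q^2/\nu\to0$, and Theorem~\ref{thm:second} gives $\eta\leq q^{-n/3}\leq\Lambda^{-1/3}$ for large $n$.

Let $k\leq\sqrt n$. Since $M\geq\max\{n,\nu^j/j!\}$ for every $j\leq n$, we have $\nu=M^{o(1)}$. Together with $q^k\leq\nu^2$ and $k=o(n)$, this gives $q^k=\Lambda^{o(1)}$. If $k\geq4$, then Theorem~\ref{thm:second} and Lemma~\ref{lem:power}, applied to a central involution, give
\[
\eta\leq2R/M\leq2JZ/M\leq2q^{2k}\Lambda^{-1/62}.
\]
If $k\in\{2,3\}$, we use~\eqref{eq:burnside} directly. By Lemma~\ref{lem:points}, Lemma~\ref{lem:power} applies to every $g\neq1$. It also applies to the identity map of each hyperplane, which accounts for the non-spanning multisets. Hence $\eta\leq(|G|+q^k)\Lambda^{-1/62}\leq2q^{3k}\Lambda^{-1/62}$. In both cases $\eta\leq\Lambda^{-1/63}$ for large $n$.

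For the finitely many pairs $(n,k)$ with $5\leq n\leq n_0$, Proposition~\ref{prop:short} gives $\eta=O(q^{-1/3})=O(\Lambda^{-1/(3n_0)})$. The last assertion follows from $\Lambda\geq\max\{n,q\}$.
\end{proof}

\begin{remark}\label{rem:excluded}
For $k\geq4$, Theorem~\ref{thm:second} and Lemma~\ref{lem:R} show that the relative error is at least $(1-o(1))/\Lambda$. So in this range only the constants in Theorem~\ref{thm:main} can be improved. We make no claim about the second-order term for $k\in\{2,3\}$.

The hypothesis $n\geq5$ is necessary. For $(n,k)=(4,2)$ and $W=\Mon$ we have $M/|G|\sim q/24$ as $q\to\infty$. However, reordering four points of a projective line produces at most six cross-ratios, so there are at least $(q-2)/6$ classes.

For $k=1$ there are exact formulas. We have $\Num^\Mon_{1,n}=\Num^\Gamma_{1,n}=n$, and~\eqref{eq:burnside} gives
\[
\Num^\Sym_{1,n}=-1+\frac1{q-1}\sum_{d\mid q-1}\varphi(d)\,B\bigl(\lfloor n/d\rfloor,(q-1)/d\bigr),
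\]
where $\varphi$ is Euler's totient function.
\end{remark}

\begin{example}
For binary codes of dimension $4$ we have $\nu=15$, $f=7$, $m=4$, $J=105$ and $|G|=20160$. Since $Z\sim n^{11}/(2^4\,11!)$, Theorem~\ref{thm:second} gives
\[
\Num_{4,n}=\frac1{20160}\binom{n+15}{15}+(1+o(1))\frac{n^{11}}{3072\cdot11!}.
\]
At the other extreme, for binary codes with $k=n/2$ the relative error of $M/|G|$ is asymptotic to $\binom n22^{-n/2}$.
\end{example}

We next determine the exact range of validity of~\eqref{eq:DGR}. In our notation the three expressions there are $\Num^\circ=q^{k(n-k)}/(K_q\,a\,n!\,u^{n-1})$.

\begin{corollary}\label{cor:threshold}
Let $n\to\infty$ and $2\leq k\leq n/2$, with $q$ arbitrary. Then
\[
\frac{\Num^W_{k,n}}{\Num^\circ}\sim\frac{K_q}{K_q(k)}\prod_{i=1}^n\Bigl(1+\frac{ui-1}{q^k}\Bigr).
\]
If $un^2q^{-k}\to\lambda\in[0,\infty]$, this ratio tends to $e^{\lambda/2}$. Hence $\Num^W_{k,n}\sim\Num^\circ$ if and only if $un^2q^{-k}\to0$. For fixed $q$, this condition reads $k-2\log_qn\to+\infty$.
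\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:main} and~\eqref{eq:MG}. Note that $1-q^{-k}\leq K_q/K_q(k)\leq1$ and $D\sim un^2/2$. If $\lambda<\infty$, then $q^k\to\infty$ and $\ln\Pi=Dq^{-k}+O(1/n)\to\lambda/2$. If $\lambda=\infty$, then $\Pi\geq Dq^{-k}\to\infty$. The equivalence follows by passing to subsequences.
\end{proof}

Finally, let $\Num^W_n$ be the number of classes of codes of length $n$ and any dimension, and let $S(n)=\sum_j\binom nj_q$. For fixed $q$, Hou~\cite{hou05,hou09} proved that $\Num^W_n\sim S(n)/(a\,n!\,u^{n-1})$. Moreover $S(n)\sim\vartheta_nq^{n^2/4}/K_q$ by~\cite[Section 5]{DGR} (see also~\cite{kousidis}). Here $\vartheta_n=\sum_{j\in\mathbb Z}q^{-(j-n/2)^2}$ is the Jacobi constant $\theta_3(1/q)$ for even $n$ and $\theta_2(1/q)$ for odd $n$.

\begin{corollary}
For fixed $q$ and $n\to\infty$, uniformly in $2\leq k\leq n/2$,
\[
\frac{\Num^W_{k,n}}{\Num^W_n}\sim\frac{K_q}{K_q(k)}\cdot\frac{q^{-(n/2-k)^2}}{\vartheta_n}\prod_{i=1}^n\Bigl(1+\frac{ui-1}{q^k}\Bigr).
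\]
\end{corollary}
\begin{proof}
Divide the estimate of Corollary~\ref{cor:threshold} by the estimate for $\Num^W_n$ just quoted.
\end{proof}

In the range considered in~\cite{DGR}, this proportion is asymptotically the same for the three notions of equivalence. The corollary shows that this persists whenever $k-2\log_qn\to+\infty$. For $q>2$ it fails at the threshold: along a sequence with $n^2q^{-k}\to\lambda\in(0,\infty)$, the ratio of the monomial proportion to the permutation proportion tends to $e^{(q-2)\lambda/2}$.

\end{document}
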